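# Sharp Interlacing Inequalities for the Nearest Doubly Stochastic Matrix to a Nonnegative Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M^\star$ be the doubly stochastic matrix nearest in the Frobenius norm to a nonnegative $n\times n$ matrix $T$, where some diagonal entries of $T$ lying in $(0,1)$ may be prescribed. We ask whether $M^\star$ inherits the spectral gaps of $T$. If $\gamma=1-\frac12(\sigma_1(T)+\sigma_k(T))$ is positive, we prove that $1-\sigma_{k+r}(M^\star)\ge c\gamma^{1+1/r}$ for $1\le r\le n-k$, with $c$ depending only on the smallest prescribed entry. For symmetric $T$, the eigenvalues satisfy the analogous inequality with exponent $1+1/(2r)$ and an absolute constant. Both exponents are optimal for every $k$ and $r$. If $\|T\|_2\le1$ and the prescribed entries are fixed, the gap $1-\sigma_2$ shrinks by a factor of order at most $n$, and this order is attained. Finally, the nonsingularity assumption in the Newton method of Bai, Chu, and Tan holds for every nonnegative contraction or substochastic matrix with $0<t_{11}<1$ that is not already doubly stochastic.

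**Key words.** doubly stochastic matrix, metric projection, interlacing, spectral gap, generalized Jacobian

**AMS subject classifications.** 15B51, 15A42, 65K05, 90C25

## 1. Introduction

The *doubly stochastic* matrices are the nonnegative square matrices with unit row and column sums. When such a matrix describes a Markov chain or a linear network, its singular values near one measure how slowly the system can approach equilibrium.

Given $T\in\mathbb R^{n\times n}$, $n\ge2$, and $\mathcal D\subseteq\{1,\dots,n\}$, let $M^\star$ be the solution of

$$
(1)\qquad\begin{cases}\min&\frac12\|M-T\|_F^2\\ \text{s.t.}&M\mathbf e=\mathbf e,\quad \mathbf e^TM=\mathbf e^T,\\ &\mathbf e_i^TM\mathbf e_i=t_{ii}\quad(i\in\mathcal D),\\ &M\ge0,\end{cases}
$$

where $\mathbf e=(1,\dots,1)^T$ and $\mathbf e_i$ is the $i$th unit vector. We always assume that (1) is feasible and that $0<t_{ii}<1$ for $i\in\mathcal D$. The case $\mathcal D=\emptyset$ is used to normalize affinity matrices in spectral clustering [10]. The case $\mathcal D=\{1\}$ comes from model reduction [1, 5]: there $T$ is a Lanczos approximation of a large doubly stochastic matrix, and $M^\star$ is the reduced model. In both settings one would like to know whether the passage from $T$ to $M^\star$ can create slow modes that $T$ does not have.

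Bai, Chu, and Tan [1] solved (1) for $\mathcal D=\{1\}$ by a semismooth Newton method. They proved quadratic convergence under a spectral condition $\|L^\star\|_2<1$, where $L^\star$ is built from the unknown solution. For $\mathcal D=\emptyset$, Hu, Im, Li, and Wolkowicz [7] showed that the corresponding condition means that the bipartite graph of $M^\star$ is connected. Methods for the disconnected case are given in [3, 7], and conditions under which the components of $M^\star$ are prescribed clusters are given in [4]. These results do not estimate spectral gaps. Perturbation theorems, such as the one invoked in [11], need $M^\star-T$ to be small compared with the gap. Spectral analyses are also available for diagonal scaling [6, 9], which is a different normalization.

If $\mathcal D=\emptyset$ and the constraint $M\ge0$ is dropped, the solution is $M=(I-J_n)T(I-J_n)+J_n$ with $J_n=\mathbf e\mathbf e^T/n$; see [5, 8]. This is a rank-one modification of a compression of $T$, so

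$$
(2)\qquad \sigma_{k+1}(M)\le\sigma_k(T).
$$

We determine what remains of (2) for the nonlinear problem (1). For signed $T$, arbitrarily many singular values of $M^\star$ can equal one, however small $\|T\|_2$ is. For $T\ge0$ we prove

$$
(3)\qquad 1-\sigma_{k+r}(M^\star)\ge c\,\gamma^{1+1/r}\quad\text{whenever}\quad\gamma=1-\tfrac12\big(\sigma_1(T)+\sigma_k(T)\big)>0,
$$

where $c$ depends only on the smallest prescribed entry. For the eigenvalues of a symmetric $T\ge0$ the exponent is $1+1/(2r)$. In particular, $\|T\|_2\le1-\gamma$ forces $1-\sigma_2(M^\star)$ to be of order at least $\gamma^2$, and, for symmetric $T$, forces $1-\lambda_2(M^\star)$ to be of order at least $\gamma^{3/2}$. We show that none of these exponents can be lowered. We also bound $\sigma_2(M^\star)$ in the borderline case $\|T\|_2=1$, and we give conditions on $T$ that imply $\|L^\star\|_2<1$. We are not aware of earlier bounds of the form (3) with any exponent.

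We use the following notation.

- $T=[t_{ij}]$ and $M^\star=[m_{ij}]$. Matrix inequalities are entrywise, and $z_\pm=\max\{\pm z,0\}$.
- $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of a symmetric matrix.
- A position $(i,j)$ is *free* unless $i=j\in\mathcal D$.
- $\tau=\min_{i\in\mathcal D}t_{ii}$ and $\theta=\min_{i\in\mathcal D}(1-t_{ii})$, with $\tau=\theta=1$ if $\mathcal D=\emptyset$.
- $\mathcal E_Z(f,g)=\sum_{i,j}z_{ij}(f_i-g_j)^2$. If $Z$ is doubly stochastic, this equals $\|f\|^2+\|g\|^2-2f^TZg$.

## 2. Interlacing inequalities

Throughout this section $T\ge0$. We split $M^\star$ into a part dominated by $T$ and a part determined by the dual variables. We then show that the second part acts on slow modes almost like a matrix of low rank.

The constraints in (1) are linear. Hence a feasible matrix $[m_{ij}]$ is optimal if and only if there are $x,y\in\mathbb R^n$ with

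$$
(4)\qquad m_{ij}=(t_{ij}+x_i+y_j)_+\quad\text{at all free positions}.
$$

If $T$ is symmetric, then so is $M^\star$, by uniqueness. In that case (4) also holds with $x$ and $y$ interchanged, and averaging allows us to take $x=y$.

**Lemma 2.1.** *There are $x,y\in\mathbb R^n$, with $x=y$ if $T$ is symmetric, such that the matrix $P$ with entries $p_{ij}=(x_i+y_j)_+$ satisfies the following:*

(i) *$p_{ij}\le m_{ij}$ at every free position, and $p_{ii}\le2$ for $i\in\mathcal D$;*

(ii) *$m_{ij}\le t_{ij}+x_i+y_j$ at every free position with $m_{ij}>0$.*

*Proof.* Since $T\ge0$, the vectors in (4) have all these properties except possibly $p_{ii}\le2$. Suppose that $x_i+y_i=2+2d$ with $d>0$ for some $i\in\mathcal D$. For $l,j\ne i$,

$$
x_l+y_j=(x_l+y_i)+(x_i+y_j)-(x_i+y_i)\le m_{li}+m_{ij}-2-2d\le-2d .
$$

Subtract $d$ from $x_i$ and $y_i$, and add $d$ to all other components of $x$ and $y$. Then $x_i+y_i=2$, and the sums $x_i+y_j$ and $x_l+y_i$ are unchanged. The sums $x_l+y_j$ increase but remain nonpositive. Both (i) and (ii) now hold. ∎

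Fix these $x,y,P$. By (i), the row and column sums of $P$ are at most $3$. Define $S$ by $s_{ij}=m_{ij}-p_{ij}$ at free positions and $s_{ii}=t_{ii}$ for $i\in\mathcal D$. Lemma 2.1 gives

$$
(5)\qquad M^\star=S+P-\sum_{i\in\mathcal D}p_{ii}\mathbf e_i\mathbf e_i^T,\qquad 0\le S\le T,\qquad S\le M^\star .
$$

It also gives $P\le(2/\tau)M^\star$. Since diagonal entries do not contribute to $\mathcal E_P(f,f)$, we have

$$
(6)\qquad \mathcal E_P(f,g)\le\kappa\,\mathcal E_{M^\star}(f,g),\qquad\text{where }\kappa=2/\tau\text{ in general and }\kappa=1\text{ if }f=g .
$$

The matrix $S$ is controlled by the next lemma.

**Lemma 2.2.** *If $0\le S\le T$, then $\sigma_k(S)\le\frac12(\sigma_1(T)+\sigma_k(T))$. If $S$ and $T$ are also symmetric, then $\lambda_k(S)\le\frac12(\lambda_1(T)+\lambda_k(T))$.*

*Proof.* We have $-T\le2S-T\le T$, so $\|2S-T\|_2\le\|T\|_2$. Apply Weyl's inequality to $S=\frac12T+\frac12(2S-T)$. In the symmetric case, $\|T\|_2=\lambda_1(T)$ by the Perron–Frobenius theorem. ∎

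The main estimate concerns $P$. We will repeatedly use the elementary inequality

$$
(7)\qquad 2ab\le3b^2+(a-b)^2\qquad(a,b\in\mathbb R).
$$

**Lemma 2.3.** *Let $0<\eta\le1$, and let $r\ge1$ be an integer. There is a subspace $W\subseteq\mathbb R^n$ of codimension at most $r$ such that*

$$
(8)\qquad f^TPg\le\tfrac92\eta\,(\|f\|^2+\|g\|^2)+\tfrac12\eta^{-1/r}\,\mathcal E_P(f,g)\qquad\forall f\in W,\ g\in\mathbb R^n .
$$

*If $x=y$, there is also a subspace $W$ of codimension at most $r$ such that (8) holds for all $g=f\in W$ with $\eta^{-1/(2r)}$ in place of $\eta^{-1/r}$.*

*Proof.* Put $A_s=\{i:x_i>s\}$ and $B_s=\{j:y_j>-s\}$. Let $\Omega$ be the bounded interval of those $s$ for which both sets are nonempty. Since $p_{ij}$ is the length of $\{s:-y_j<s<x_i\}$,

$$
P=\int_\Omega\mathbf 1_{A_s}\mathbf 1_{B_s}^T\,ds .
$$

An index maximizing $x_i$ belongs to $A_s$ for all $s\in\Omega$. Hence $\int_\Omega|B_s|\,ds$ is a row sum of $P$ and is at most $3$. Likewise $\int_\Omega|A_s|\,ds\le3$.

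Let $a(s)$ and $\alpha(s)$ be the mean and standard deviation of $f$ under the uniform distribution on $A_s$. Let $b(s)$ and $\beta(s)$ be those of $g$ on $B_s$. With $d\mu=|A_s||B_s|\,ds$,

$$
(9)\qquad f^TPg=\int_\Omega ab\,d\mu,\qquad\mathcal E_P(f,g)=\int_\Omega\big(\alpha^2+\beta^2+(a-b)^2\big)\,d\mu .
$$

We divide $\Omega$ according to the aspect ratio $q(s)=|A_s|/|B_s|$.

*Case 1: $q<\eta$ or $q>1/\eta$.* Since $|B_s|\,b(s)^2\le\|g\|^2$,

$$
\int_{\{q<\eta\}}b^2\,d\mu\le\|g\|^2\int_{\{q<\eta\}}|A_s|\,ds\le\eta\|g\|^2\int_\Omega|B_s|\,ds\le3\eta\|g\|^2 .
$$

Therefore, by (7),

$$
\int_{\{q<\eta\}}ab\,d\mu\le\tfrac92\eta\|g\|^2+\tfrac12\int_{\{q<\eta\}}(a-b)^2\,d\mu .
$$

The same estimate holds on $\{q>1/\eta\}$ with $\|f\|$ in place of $\|g\|$.

*Case 2: $\eta\le q\le1/\eta$.* Partition this set into $\Omega_1,\dots,\Omega_r$ so that $q$ varies by a factor of at most $\eta^{-2/r}$ on each part. As $a$ depends linearly on $f$, the set

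$$
W=\Big\{f:\int_{\Omega_l}a\,d\mu=0,\ \ l=1,\dots,r\Big\}
$$

is a subspace of codimension at most $r$. For $f\in W$,

$$
\mu(\Omega_l)\int_{\Omega_l}ab\,d\mu=\iint_{s,s'\in\Omega_l,\ s<s'}\big(a(s)-a(s')\big)\big(b(s)-b(s')\big)\,d\mu(s)\,d\mu(s').
$$

If $s<s'$, then $A_{s'}\subseteq A_s$, and so

$$
|A_{s'}|\,\big(a(s')-a(s)\big)^2\le\sum_{i\in A_{s'}}\big(f_i-a(s)\big)^2\le|A_s|\,\alpha(s)^2 .
$$

Similarly, $B_s\subseteq B_{s'}$ gives $|B_s|(b(s)-b(s'))^2\le|B_{s'}|\beta(s')^2$. The integrand is thus at most $\sqrt{q(s)/q(s')}\,\alpha(s)\beta(s')$. If $\mu(\Omega_l)>0$, we obtain

$$
(10)\qquad\int_{\Omega_l}ab\,d\mu\le\frac{\eta^{-1/r}}{\mu(\Omega_l)}\int_{\Omega_l}\alpha\,d\mu\int_{\Omega_l}\beta\,d\mu\le\tfrac12\eta^{-1/r}\int_{\Omega_l}(\alpha^2+\beta^2)\,d\mu .
$$

Adding the estimates of the two cases and using (9) proves (8).

Now let $x=y$ and $f=g$. Then $B_s=A_{-s}$, so the reflection $s\mapsto-s$ preserves $\mu$ and both integrands in (9), and it inverts $q$. Moreover, $q(s)\le1$ for $s>0$. Partition $\{s\in\Omega:s>0,\ q(s)\ge\eta\}$ into $r$ parts on each of which $q$ varies by a factor of at most $\eta^{-1/r}$, and define $W$ from these parts. Then (10) holds with $\eta^{-1/(2r)}$ on each part, and the resulting bound carries over to its mirror image. Case 1 covers the rest of $\Omega\setminus\{0\}$. ∎

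We can now prove (3).

**Theorem 2.4.** *Let $T\ge0$, and let $k,r\ge1$ with $k+r\le n$.*

(i) *If $\gamma=1-\frac12(\sigma_1(T)+\sigma_k(T))>0$, then*

$$
1-\sigma_{k+r}(M^\star)\ge\frac{\tau}{180}\,\gamma^{1+1/r}.
$$

(ii) *If $T$ is symmetric and $\gamma=1-\frac12(\lambda_1(T)+\lambda_k(T))>0$, then*

$$
1-\lambda_{k+r}(M^\star)\ge\frac1{90}\,\gamma^{1+1/(2r)}.
$$

*Proof.* (i) Put $\delta=1-\sigma_{k+r}(M^\star)$ and $\eta=\gamma/18$, and take $W$ from Lemma 2.3. Let $(f^{(l)},g^{(l)})$, $1\le l\le k+r$, be the leading pairs of left and right singular vectors of $M^\star$. By a dimension count, there is a unit vector $f=\sum c_lf^{(l)}$ in $W$ that is orthogonal to the first $k-1$ left singular vectors of $S$. Put $g=\sum c_lg^{(l)}$. Then $\|g\|=1$ and

$$
f^TM^\star g\ge1-\delta,\qquad\mathcal E_{M^\star}(f,g)\le2\delta,\qquad f^TSg\le\sigma_k(S)\le1-\gamma,
$$

where the last inequality is Lemma 2.2. Since $-f_ig_i\le\frac14(f_i-g_i)^2$, relations (5), (6), and (8) yield

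$$
1-\delta\le f^TSg+f^TPg+\tfrac14\mathcal E_P(f,g)\le1-\gamma+9\eta+\big(\eta^{-1/r}+\tfrac12\big)\kappa\delta .
$$

Hence $\gamma/2\le\frac52\kappa\eta^{-1/r}\delta$, and so $\delta\ge\gamma^{1+1/r}/(90\kappa)$. Substitute $\kappa=2/\tau$.

(ii) The matrices $M^\star$, $P$, and $S$ are symmetric, and again $\gamma\le1$. Repeat the argument with eigenvectors, taking $g=f$, $\kappa=1$, and the second subspace of Lemma 2.3. ∎

*Remark 1.* If $\|T\|_2\le1$, then $\gamma\ge\frac12(1-\sigma_k(T))$ in (i). Once $r\ge\log_2(1/\gamma)$, the bound in (i) is at least $\tau\gamma/360$. Thus a logarithmic shift of the index recovers a gap of the original order.

When $\|T\|_2=1$, Theorem 2.4 says nothing about $\sigma_2(M^\star)$. The next result covers this case.

**Theorem 2.5.** *Let $T\ge0$ and $\|T\|_2\le1$. Then*

$$
1-\sigma_2(M^\star)\ge\frac{\tau\theta}{268\,n}\big(1-\sigma_2(T)\big).
$$

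*If $T$ is also symmetric, then*

$$
1-\lambda_2(M^\star)\ge\frac{\theta}{134\,n}\big(1-\lambda_2(T)\big).
$$

*Proof.* Put $\delta=1-\sigma_2(M^\star)$, $\gamma=\frac12(1-\sigma_2(T))$, and $\kappa=2/\tau$. For the symmetric statement, replace $\sigma_2$ by $\lambda_2$, put $\kappa=1$, and take $f=g$ below. In both cases $\gamma\le1$, and we must show that $\delta\ge\theta\gamma/(67\kappa n)$. We may assume that $\gamma>0$ and $\delta\le\gamma/(6\kappa)$.

Choose nonzero $f,g\perp\mathbf e$ with $M^\star g=(1-\delta)f$ and $(M^\star)^Tf=(1-\delta)g$. As in the usual proof of Cheeger's inequality [2], we pass to positive and negative parts. Let $(u,v)$ and $(\bar u,\bar v)$ be $(f_+,g_+)$ and $(f_-,g_-)$, normalized to unit length in $\mathbb R^{2n}$. From $M^\star g_\pm\ge(1-\delta)f_\pm$ and $(M^\star)^Tf_\pm\ge(1-\delta)g_\pm$ we get

$$
(11)\qquad\mathcal E_{M^\star}(u,v)=1-2u^TM^\star v\le\delta,\qquad\mathcal E_{M^\star}(\bar u,\bar v)=1-2\bar u^TM^\star\bar v\le\delta .
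$$

*Step 1: $P$ is large on one of the two pairs.* For an $n\times n$ matrix $Z$, let

$$
C_Z=\begin{bmatrix}2u^TZv&u^TZ\bar v+\bar u^TZv\\ u^TZ\bar v+\bar u^TZv&2\bar u^TZ\bar v\end{bmatrix}.
$$

This is the compression of $\left[\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right]$ to the orthonormal vectors $(u,v)$ and $(\bar u,\bar v)$. In the symmetric case it is also the compression of $Z$ to $\sqrt2u$ and $\sqrt2\bar u$. By Cauchy's interlacing theorem and Lemma 2.2, $\lambda_2(C_S)\le1-\gamma$.

The diagonal entries of $C_{M^\star}$ are at least $1-\delta$, and $\lambda_1(C_{M^\star})\le1$. Its off-diagonal entry is therefore at most $\delta$. As $0\le S\le M^\star$, the off-diagonal entry of $C_S$ lies in $[0,\delta]$. Hence some diagonal entry of $C_S$ is at most $1-\gamma+\delta$. After changing the signs of $f$ and $g$ if necessary, it is the second one. Since $M^\star\le S+P$,

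$$
(12)\qquad2\bar u^TP\bar v\ge\gamma-2\delta .
$$

Let $U$ and $V$ be the supports of $\bar u$ and $\bar v$; both are nonempty. Replacing $(x,y)$ by $(x-s\mathbf e,y+s\mathbf e)$ changes no sum $x_i+y_j$. By the intermediate value theorem we may therefore assume that

$$
\sum_{i\in U}(x_i)_+=\sum_{j\in V}(y_j)_+=:\omega .
$$

Write $p_{ij}=p'_{ij}+p''_{ij}$ with $0\le p'_{ij}\le(x_i)_+$ and $0\le p''_{ij}\le(y_j)_+$. By (6), (7), and (11),

$$
2\bar u^TP\bar v\le3\sum_{i\in U,\,j\in V}\big(p'_{ij}\bar v_j^2+p''_{ij}\bar u_i^2\big)+\kappa\delta\le3\omega+\kappa\delta .
$$

With (12), this gives $\omega\ge\gamma/6$.

*Step 2: the dual variables are mostly negative on the other pair.* Let $n_1$ be the number of $j\in V$ with $y_j>0$, and let $n_2$ be the number of $i\in U$ with $x_i>0$. Both are positive. Since $u$ vanishes on $U$ and $v$ vanishes on $V$,

$$
(13)\qquad\begin{aligned}\kappa\delta\ge\mathcal E_P(u,v)&\ge\sum_iu_i^2\sum_{j\in V}p_{ij}+\sum_jv_j^2\sum_{i\in U}p_{ij}\\&\ge\sum_iu_i^2(\omega+n_1x_i)_++\sum_jv_j^2(\omega+n_2y_j)_+ .\end{aligned}
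$$

Put $\varepsilon_l=\omega/(2n_l)$ for $l=1,2$, and $\varepsilon=\varepsilon_1+\varepsilon_2\ge\omega/n$. Let $H_1=\{i:x_i>-\varepsilon_1\}$ and $H_2=\{j:y_j>-\varepsilon_2\}$. Then (13) implies

$$
(14)\qquad\sum_{i\in H_1}u_i^2+\sum_{j\in H_2}v_j^2\le\frac{2\kappa\delta}\omega,\qquad\sum_i(x_i)_+u_i^2+\sum_j(y_j)_+v_j^2\le\frac{2\varepsilon\kappa\delta}\omega .
$$

By (7) and the second inequality in (14),

$$
(15)\qquad2u^TPv\le3\sum_{i,j}\big(p'_{ij}u_i^2+p''_{ij}v_j^2\big)+\kappa\delta\le\frac{6n\varepsilon\kappa\delta}\omega+\kappa\delta\le\frac{7n\varepsilon\kappa\delta}\omega .
$$

*Step 3: comparison with $\|T\|_2\le1$.* Let $M^0$ agree with $M^\star$ at the free positions with $i\notin H_1$ and $j\notin H_2$, and let it vanish elsewhere. At a positive entry of $M^0$, Lemma 2.1(ii) gives $t_{ij}\ge m_{ij}+\varepsilon\ge(1+\varepsilon)m_{ij}$. Together with (5), this shows that $T\ge M^\star-P+\varepsilon M^0$. Since $2u^TTv\le1$, (11) and (15) yield

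$$
(16)\qquad2u^TM^0v\le\frac\delta\varepsilon+\frac{7n\kappa\delta}\omega\le\frac{8n\kappa\delta}\omega .
$$

On the other hand, the free entries in each row and column of $M^\star$ sum to at least $\theta$. Hence

$$
\sum_{(i,j)\text{ free}}2m_{ij}u_iv_j\ge\sum_{(i,j)\text{ free}}m_{ij}(u_i^2+v_j^2)-\delta\ge\theta-\delta .
$$

By (7), (11), and (14), the terms on the left with $i\in H_1$ or $j\in H_2$ contribute at most $6\kappa\delta/\omega+\delta$. The remaining terms are bounded by (16). Therefore

$$
\theta\le2\delta+\frac{(8n+6)\kappa\delta}\omega\le2\delta+\frac{66n\kappa\delta}\gamma\le\frac{67n\kappa\delta}\gamma .\qquad∎
$$

The two theorems apply to reduced models of the kind that motivated [1, 5].

**Corollary 2.6.** *Let $A$ be a symmetric positive semidefinite doubly stochastic matrix with $0<a_{11}<1$, and put $\Gamma=1-\lambda_2(A)$. Let $T$ be the tridiagonal matrix obtained from $n\ge3$ Lanczos steps on $A$, started at $\mathbf e_1$ and without breakdown. Then, for $\mathcal D=\{1\}$,*

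$$
1-\lambda_2(M^\star)\ge\frac{(1-a_{11})\Gamma}{134\,n},\qquad1-\lambda_3(M^\star)\ge\frac{\Gamma^{3/2}}{255}.
$$

*Proof.* The matrix $T$ is a compression of $A$ with $t_{11}=a_{11}$ and positive subdiagonal. Its diagonal is nonnegative because $A$ is positive semidefinite. Thus $T\ge0$, $\|T\|_2\le1$, and $\lambda_2(T)\le1-\Gamma$. Apply Theorem 2.5, and Theorem 2.4(ii) with $k=2$ and $r=1$. ∎

Whatever the order of $A$, the reduced model therefore has at most one nontrivial eigenvalue above $1-\Gamma^{3/2}/255$.

We close the section with the convergence condition of [1]. By [1, Theorem 2.6 and (23)], the condition $\|L^\star\|_2<1$ is equivalent to each of the following statements:

- All generalized Jacobians of the dual equation are nonsingular at its solution.
- The form $\sum_{(i,j)\ne(1,1)}m_{ij}(h_i+h_{n+j})^2$ is positive definite on $\{h\in\mathbb R^{2n}:h_{2n}=0\}$.

**Theorem 2.7.** *Suppose that $T\ge0$ is not doubly stochastic. Suppose also that $\|T\|_2\le1$, or $T\mathbf e\le\mathbf e$, or $T^T\mathbf e\le\mathbf e$. Then $\sigma_2(M^\star)<1$. If $\mathcal D=\{1\}$, then $\|L^\star\|_2<1$, so the Newton method of [1] is locally quadratically convergent.*

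*Proof.* Under each of the three hypotheses, the entries of a square submatrix of $T$ sum to at most its order. Hence a square submatrix of $T$ that dominates a doubly stochastic matrix equals it.

Let $G$ be the bipartite graph of the positive entries of $M^\star$, and suppose that $G$ is disconnected. Its components $(U_l,V_l)$ give doubly stochastic blocks of $M^\star$. Every prescribed position lies inside a block, because $t_{ii}>0$. Take $x,y$ from (4), and put $\xi_l=\max_{i\in U_l}x_i$ and $\zeta_l=\max_{j\in V_l}y_j$. Since $T\ge0$,

$$
\xi_l+\zeta_{l'}\le0\qquad(l\ne l').
$$

Adding the inequalities for $(1,2)$ and $(2,1)$ shows that, after relabeling, $\xi_1+\zeta_1\le0$. Thus $M^\star\le T$ on the first block, and equality must hold there. This block has a positive free entry, because $t_{ii}<1$ for $i\in\mathcal D$. At that entry $x_i+y_j=0$, so $\xi_1+\zeta_1=0$. For $l\ne1$ it follows that

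$$
\xi_l+\zeta_l=(\xi_l+\zeta_1)+(\xi_1+\zeta_l)\le0 .
$$

Hence $M^\star\le T$ everywhere, which forces $M^\star=T$, a contradiction. So $G$ is connected. Then $\mathcal E_{M^\star}(f,g)=0$ only when $f=g$ is constant, and therefore $\sigma_2(M^\star)<1$.

Let $\mathcal D=\{1\}$. If deleting the edge $(1,1)$ disconnected $G$, the component $(U,V)$ containing row $1$ would satisfy $|U|-t_{11}=|V|$. This is impossible since $0<t_{11}<1$. Consequently, if the form above vanishes, all $h_i$ and $-h_{n+j}$ are equal, and $h_{2n}=0$ gives $h=0$. The convergence statement is [1, Theorem 2.8]. ∎

## 3. Extremal examples

We first show that the exponents in Theorem 2.4 are optimal. The construction follows the proof of Lemma 2.3: we place rectangles of equal mass and geometrically spaced aspect ratios in different, nearly decoupled blocks.

**Theorem 3.1.** *Let $k,R\ge1$ and $K\ge64$ be integers, and let $\mathcal D=\emptyset$ or $\mathcal D=\{1\}$. There is a symmetric $T\ge0$, with $t_{11}=\frac12$ if $\mathcal D=\{1\}$, such that*

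$$
1-\tfrac12\big(\sigma_1(T)+\sigma_k(T)\big)\ge\frac{K^{-R}}{50},\qquad1-\sigma_{k+R}(M^\star)\le3K^{-R-1}.
$$

*If $R=2r$ is even, then also $1-\lambda_{k+r}(M^\star)\le3K^{-R-1}$.*

*Proof.* We construct a model matrix $M_0=S_0+P_0$ and then realize it as part of a solution of (1).

*Step 1: the matrix $P_0$.* Put $m=K^R$ and $w=1/(8m)$. Take disjoint index sets $U_0,\dots,U_R$ of size $m$, and subsets $X_l\subseteq U_l$ of size $K^{R-l}$. Define

$$
x_i=w\Big(l-\frac{R-1}2\Big)\quad(i\in X_l),\qquad x_i=-w\,\frac{R+1}2\quad\text{otherwise}.
$$

The matrix $P_0=[(x_i+x_j)_+]$ equals $w(d+1)$ on $X_l\times X_{R-l+d}$ for $0\le d\le l$, and it vanishes elsewhere. Since $\sum_{d\ge1}(d+1)K^{-d}\le3/K$, its row sums are at most $\frac12$. Its entries in $U_l\times U_{R-l}$ sum to $\frac18$. Its other entries in the rows of $U_l$ sum to

$$
c_l=\frac18\sum_{d=1}^l(d+1)K^{-d}\le\frac3{8K}.
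$$

*Step 2: the matrix $S_0$.* Let $h=\mathbf e-P_0\mathbf e$, and let $h^{(l)}$ be its restriction to $U_l$. As $(1-\rho)^2\le1-\frac32\rho$ for $0\le\rho\le\frac12$,

$$
\mathbf e^Th^{(l)}=m-\tfrac18-c_l,\qquad\|h^{(l)}\|^2\le m-\tfrac3{16}.
$$

Let $S_1$ have the block $h^{(l)}(h^{(R-l)})^T/(m-\frac18)$ on $U_l\times U_{R-l}$ for each $l$, and zeros elsewhere. Then $S_1$ is symmetric and $\|S_1\|_2\le1-1/(16m)$. The vector $z=h-S_1\mathbf e$ is nonzero, and

$$
0\le z_i=\frac{h_i\,c_{R-l}}{m-\frac18}\le\frac1{2Km}\qquad(i\in U_l).
$$

Put $S_0=S_1+zz^T/(\mathbf e^Tz)$. Then $M_0=S_0+P_0$ is symmetric and doubly stochastic, and

$$
(17)\qquad\|S_0\|_2\le1-\frac1{16m}+\frac1{2Km}\le1-\frac1{20m}.
$$

The entries of $M_0$ in $U_l\times U_{R-l}$ sum to at least $m-c_l-\sum_{i\in U_l}z_i\ge m-1/K$. The compression of $M_0$ to the normalized indicator vectors of $U_0,\dots,U_R$ is thus doubly stochastic, with antidiagonal entries at least $1-1/(Km)$. It lies within $2/(Km)$, in the spectral norm, of the reversal permutation matrix of order $R+1$. Hence

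$$
(18)\qquad\sigma_{R+1}(M_0)\ge1-\frac2{Km},\qquad\text{and}\qquad\lambda_{r+1}(M_0)\ge1-\frac2{Km}\ \text{ if }R=2r .
$$

*Step 3: the matrix $T$.* For a large integer $N$, put $\nu=(R+1)mN$, $c=1-1/(2\nu)$, and $M_1=S_0\otimes I_N+P_0\otimes J_N$. The matrix

$$
M=\begin{bmatrix}\frac12&\frac1{2\nu}\mathbf e^T\\[2pt]\frac1{2\nu}\mathbf e&cM_1\end{bmatrix}\oplus I_{k-1}
$$

is doubly stochastic. Let $\xi$ equal $(c/N)\,x\otimes\mathbf e$ on the $\nu$ indices of $M_1$, and $-\|x\|_\infty/N$ on the other $k$ indices. Then

$$
P:=[(\xi_i+\xi_j)_+]=0\oplus(cP_0\otimes J_N)\oplus0,\qquad S:=M-P\ge0 .
$$

Define $t_{ij}=s_{ij}+(\xi_i+\xi_j)_-$ if $s_{ij}>0$, and $t_{ij}=0$ otherwise. In both cases $(t_{ij}+\xi_i+\xi_j)_+=s_{ij}+p_{ij}$. By (4), $M^\star=M$ for $\mathcal D=\emptyset$. For $\mathcal D=\{1\}$, reset $t_{11}$ to $\frac12$. Then $M$ is feasible and (4) still holds, so again $M^\star=M$.

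Now let $N\to\infty$ with $K,R,k$ fixed. We have $\|\xi\|_\infty=O(1/N)$, and $S_0\otimes I_N$ has a bounded number of nonzero entries in each row and column. The off-diagonal parts of the first rows of $T$ and $M$ consist of $O(N)$ entries of size $O(1/N)$. Hence, in the spectral norm,

$$
T=\big(\tfrac12\oplus(S_0\otimes I_N)\oplus I_{k-1}\big)+O(N^{-1/2}),\qquad M^\star=\big(\tfrac12\oplus M_1\oplus I_{k-1}\big)+O(N^{-1/2}).
$$

Since $M_1(u\otimes\mathbf e)=(M_0u)\otimes\mathbf e$, the spectrum of $M_1$ contains that of $M_0$, with multiplicities. For large $N$ the assertions follow from (17) and (18). ∎

Take $R=r$ for Theorem 2.4(i). Take $R=2r$ for Theorem 2.4(ii), noting that $\lambda_k(T)\le\sigma_k(T)$. The respective gaps of $M^\star$ are then at most

$$
7500\,\gamma^{1+1/r}\qquad\text{and}\qquad7500\,\gamma^{1+1/(2r)}.
$$

Both bounds are thus attained up to absolute constants. Letting $K\to\infty$ shows that no smaller exponent is valid for any fixed $k$ and $r$.

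The following examples concern the factor $1/n$ and the hypotheses.

*Example 1 (the order $1/n$ in Theorem 2.5).* Let $N=n-2\ge2$, $0<\Gamma\le1$, $\mathcal D=\{1\}$, and $T=J_2\oplus(1-\Gamma)J_N$. Then $\|T\|_2=1$ and $\sigma_2(T)=\lambda_2(T)=1-\Gamma$. Define positive numbers $b,w_1,w_2$ by

$$
w_1=\frac{(2N+2)\,b}{N^2+4N+2},\qquad w_2=\frac{(4N+2)\,b}{N^2+4N+2},\qquad2Nb+w_1+w_2=\Gamma,
$$

and let $x=y=(w_1-b,w_2-b,b,\dots,b)^T$. As $2b\le\frac12$, no truncation occurs in (4). The identities $(N+1)w_1+w_2=2b$ and $w_1+(N+3)w_2=4b$ show that the resulting matrix is doubly stochastic, so it is $M^\star$. Its entries in $\{1,2\}\times\{3,\dots,n\}$ sum to $N(w_1+w_2)\le6b\le3\Gamma/N$. The centered indicator vector of $\{1,2\}$ has squared norm $2N/n\ge1$, and its Rayleigh quotient gives

$$
1-\sigma_2(M^\star)\le1-\lambda_2(M^\star)\le6\Gamma/n .
$$

*Example 2 (nonnegativity of $T$).* Let $H_0$ be the Sylvester–Hadamard matrix of order $m\ge2$, and let $H=H_0\otimes\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Let $T$ be the direct sum of $p$ copies of $H/m$. The positive part of $T$ is doubly stochastic, so it equals $M^\star$ by (4) with $x=y=0$, for $\mathcal D=\emptyset$ or $\mathcal D=\{1\}$. Thus $\lambda_p(M^\star)=1$, although $\|T\|_2=2/\sqrt m$.

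*Example 3 (the factors $\tau$ and $\theta$).* Let $n=2$, $\mathcal D=\{1\}$, and $T=t\,\mathbf e_1\mathbf e_1^T$ with $0<t<1$. Then $1-\sigma_2(M^\star)=2\min\{t,1-t\}$ and $1-\lambda_2(M^\star)=2(1-t)$. Hence $\tau$ and $\theta$ cannot be omitted from the statements in which they appear.

## 4. Conclusions

The nearest doubly stochastic matrix to a nonnegative $T$ with $\sigma_1(T)+\sigma_k(T)<2$ satisfies interlacing inequalities that do not depend on the dimension. A shift of the index by $r$ corresponds to the optimal exponent $1+1/r$ for singular values, and to $1+1/(2r)$ for the eigenvalues of symmetric matrices. We also showed that the convergence condition of [1] is automatic for nonnegative contractions and substochastic matrices that are not already doubly stochastic.

Prescribed entries in distinct rows and columns can be permuted to the diagonal, so the singular value bounds cover them as well. We have not treated several prescribed entries in one row or column, and we have not optimized the constants. For row stochastic matrices of large spectral norm, Theorem 2.7 gives only a qualitative statement, and we leave a sharp quantitative version open.

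## References

[1] Z.-J. Bai, D. Chu, and R. C. E. Tan, *Computing the nearest doubly stochastic matrix with a prescribed entry*, SIAM J. Sci. Comput., 29 (2007), pp. 635–655.

[2] F. R. K. Chung, *Spectral Graph Theory*, AMS, Providence, RI, 1997.

[3] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, preprint, arXiv:2607.12551, 2026.

[4] T. Ding, D. Lim, R. Vidal, and B. D. Haeffele, *Understanding doubly stochastic clustering*, in Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022, pp. 5153–5165.

[5] W. Glunt, T. L. Hayden, and R. Reams, *The nearest doubly stochastic matrix to a real matrix with the same first moment*, Numer. Linear Algebra Appl., 5 (1998), pp. 475–482.

[6] K. He, *Global Sinkhorn convergence and spectral stability of matrix scaling*, preprint, arXiv:2611.08963, 2026.

[7] H. Hu, H. Im, X. Li, and H. Wolkowicz, *A semismooth Newton-type method for the nearest doubly stochastic matrix problem*, Math. Oper. Res., doi:10.1287/moor.2023.1382; arXiv:2107.09631.

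[8] R. N. Khoury, *Closest matrices in the space of generalized doubly stochastic matrices*, J. Math. Anal. Appl., 222 (1998), pp. 562–568.

[9] T. C. Kwok, L. C. Lau, and A. Ramachandran, *Spectral analysis of matrix scaling and operator scaling*, SIAM J. Comput., 50 (2021), pp. 1034–1102.

[10] R. Zass and A. Shashua, *Doubly stochastic normalization for spectral clustering*, in Advances in Neural Information Processing Systems 19, 2006, pp. 1569–1576.

[11] S. Zhang, G. Mordant, T. Matsumoto, and G. Schiebinger, *Manifold learning with sparse regularised optimal transport*, preprint, arXiv:2307.09816, 2023.
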